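\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}^{(r)}}
\newcommand{\Dr}{D^{(r)}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\fl}{\underline{f}}

\title{A Short Proof of the Risk Bounds for Quantile Trend Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Madrid Padilla and Chatterjee showed that constrained quantile trend filtering of any order $r\ge1$ attains the minimax rate over signals of bounded variation, in a Huber type loss and without moment conditions on the errors. We give a short, self-contained proof. The check loss is written as an integral over level sets, and each level is controlled by the overflow of a random walk held between two barriers. An elementary inequality for polynomials then passes from order one to every order. The only result quoted is Hoeffding's lemma. No symmetrization, contraction, metric entropy or Gaussian width bound is used. The same argument gives the other three trend filtering theorems of that paper. For the penalized estimator it removes the logarithm from the slow rate and extends the fast rate from $r\le4$ to all orders.

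\vskip 5mm
\noindent\textbf{Keywords}: Total variation, quantile regression, level sets, reflected random walk.
\end{abstract}

\section{Introduction}

\subsection{Introduction}

This paper concerns the \textit{quantile sequence model}. One observes independent random variables $y_1,\dots,y_n$ and wants to recover the vector $\theta^*\in\R^n$ of their $\tau$-quantiles, where $\tau\in(0,1)$ is fixed. Fit is measured by the check function $\rho_\tau(x)=\max\{\tau x,(\tau-1)x\}$.

Let $D$ be the difference operator, $(D\theta)_j=\theta_{j+1}-\theta_j$, and let $\Dr$ be its $r$th iterate, where $1\le r<n$. The total variation of order $r$ is $\TV(\theta)=n^{r-1}\|\Dr\theta\|_1$. The constrained and penalized quantile trend filtering estimators (CQTF and PQTF) are
\[
\hat\theta^{(r)}_V\in\mathop{\arg\min}_{\TV(\theta)\le V}\ \sum_{i=1}^n\rho_\tau(y_i-\theta_i),
\qquad
\hat\theta^{(r)}_\lambda\in\mathop{\arg\min}_{\theta\in\R^n}\Big\{\sum_{i=1}^n\rho_\tau(y_i-\theta_i)+\lambda\,\TV(\theta)\Big\}.
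\]
They need not be unique, and our bounds hold simultaneously for all minimizers.

Risk bounds for these estimators are due to \citet{mpc}, abbreviated MPC below; we follow the numbering of the arXiv version. Their main result, Theorem 1, gives the rate $n^{-2r/(2r+1)}$ for the CQTF estimator under arbitrarily heavy tails. Our purpose is to prove it from first principles.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. An interval is a set of consecutive integers, and $\delta_I$ is the restriction of a vector $\delta$ to an interval $I$. The \textit{runs} of a set $A\subset[n]$ are its maximal intervals, and $N(A)$ is their number. The loss is
\[
\Delta^2(\delta)=\sum_i\min\{|\delta_i|,\delta_i^2\},\qquad \Delta_n^2(\delta)=\Delta^2(\delta)/n .
\]
We put $\epsilon_i=y_i-\theta_i^*$, $V^*=\TV(\theta^*)$ and $v^*=\|\Dr\theta^*\|_1=V^*/n^{r-1}$.

The positive constants $C,C_1,C_2,\dots$ depend only on $r$ and on the constants in Assumption A below. In the fast rate results they may also depend on $\gamma$ in \eqref{eq:minlen}. An unnumbered $C$ may change between occurrences. The failure probability is $\alpha\in(0,1)$, and $n_0$ is a threshold depending only on $\alpha$ and the same quantities. For each fixed $n$ the estimation error is finite almost surely. Hence our bounds for $n\ge n_0$ imply $O_{\pr}$ (bounded in probability) statements over all $n$.

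\subsection{Summary of Our Results}

Everything follows from one lower bound on the empirical check loss, Proposition~\ref{prop:main}. This bound holds on all of $\R^n$, so the estimator never has to be localized. The complete proof of the main theorem consists of Appendix~\ref{app:main} and a few lines of Appendix~\ref{app:slow}.

We also derive the three companion theorems, and our Theorems 1--4 correspond to Theorems 1--4 of MPC. Theorems 1 and 3 give the \textit{slow rate} for signals of bounded variation. Theorems 2 and 4 give the \textit{fast rate} for discrete splines with few knots. The constrained bounds have a better dependence on large $V$ than the originals. The penalized bounds need fewer logarithms and hold for every $r$. The remarks after the theorems recover the original statements and record three small corrections to their printed form.

\subsection{Some Related Literature}\label{sec:lit}

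MPC use convexity, symmetrization and contraction to reduce the problem to a Rademacher width localized in $\Delta$. They compare this with a Gaussian width localized in $\ell_2$, and then quote the entropy based bounds of \citet{glcs}. Their penalized results require further localization arguments and results of \citet{wang} and \citet{ovdg}. The Rademacher width approach was carried over to additive models by \citet{zrp}.

For $r=1$ there are recent arguments without entropy. \citet{chat} found a pointwise minmax formula for total variation denoising. \citet{gc} found the quantile version and derived pointwise risk bounds from it, and \citet{cg} extended the formulas to graphs using level sets. These formulas concern first differences; the higher order method of \citet{chat} is a different estimator from trend filtering. We do not use them.

Our ingredients have precedents. The integral form of the check loss is that of \citet{knight}. Splitting a total variation problem into level sets is standard in imaging \citep{chambolle,ce}. The variable $Q$ in Lemma~\ref{lem:walk} is the upward truncated variation of \citet{loch}, whose link with two-sided reflection is described by \citet{milos}. The reflected walk is Moran's finite dam, and computing its overflow with exponential test functions is a familiar device in queueing theory; see \citet{ap}. Lemma~\ref{lem:interp} is a discrete Gagliardo--Nirenberg inequality, a type of inequality used in regression by \citet{nem}. The vector $q$ in Lemma~\ref{lem:cert} is an interpolating vector in the sense of \citet{ovdg}. What we add is the combination of these ideas, and a construction of interpolating vectors one scale at a time that works for every order.

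\section{Main Results}

\subsection{Assumption}

The following condition is in force throughout.

\medskip
\noindent\textbf{Assumption A:} The $y_i$ are independent, and there are $L,\fl>0$, not depending on $n$, such that
\[
\pr(\epsilon_i\le x)\ge\tau+\fl x
\quad\text{and}\quad
\pr(\epsilon_i\le -x)\le\tau-\fl x
\qquad\text{for all } i\in[n],\ 0<x\le L .
\]
This is Assumption A of MPC, written with the convention $\pr(y_i\le\theta_i^*)=\tau$ that their proofs use (see their Lemma 13). It places no restriction on the tails.

\subsection{Results for CQTF Estimator}

We begin with the main theorem.

\begin{theorem}\label{thm:1}
Let $V\ge V^*$ and $n\ge n_0$. With probability at least $1-\alpha$,
\[
\Delta_n^2(\hat\theta_V^{(r)}-\theta^*)\le
\frac{C}{\alpha}\Big\{n^{-2r/(2r+1)}V^{2/(2r+1)}+\frac1n\Big\}
+\frac{CV}{n^r}\log^{2r-1}(en/\alpha).
\]
\end{theorem}

\begin{remark}
The rate in Theorem 1 of MPC is
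\[
n^{-\frac{2r}{2r+1}}V^{\frac{2}{2r+1}}\max\Big\{1,\Big(\frac{V}{n^{r-1}}\Big)^{\frac{2r-1}{2r+1}}\Big\}
=\max\Big\{n^{-\frac{2r}{2r+1}}V^{\frac{2}{2r+1}},\ \frac{V}{n^r}\,n^{\frac{2r-1}{2r+1}}\Big\}.
\]
Theorem~\ref{thm:1} gives this rate, with the factor $n^{(2r-1)/(2r+1)}$ in the second entry reduced to $\log^{2r-1}n$. The term $1/n$ matters only when $V<n^{-1/2}$. It is absent from the original statement but cannot be dropped: constant signals have $V^*=0$, and a Gaussian location cannot be estimated with squared error of smaller order than $1/n$.
\end{remark}

For the fast rate, let $S=\{j_1<\dots<j_s\}$ be the support of $\Dr\theta^*$. We call its elements knots, and write $\eta_l$ for the sign of $(\Dr\theta^*)_{j_l}$. Put $j_0=1$, $j_{s+1}=n-r$, $\eta_0=\eta_{s+1}=0$, and
\[
m_*=\frac{n}{s+1},\qquad K=(s+1)\log(em_*),\qquad H=\log^{2r-1}(eK/\alpha).
\]
Note that $1\le K\le n$. The minimum length condition asks that, for a constant $\gamma\in(0,1]$,
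\begin{equation}\label{eq:minlen}
j_{l+1}-j_l\ge\gamma m_*\qquad\text{whenever } 0\le l\le s \text{ and }\eta_l\ne\eta_{l+1}.
\end{equation}

\begin{theorem}\label{thm:2}
Suppose that \eqref{eq:minlen} holds and $n\ge n_0$. With probability at least $1-\alpha$,
\[
\Delta_n^2(\hat\theta^{(r)}_{V^*}-\theta^*)\le\frac Cn\Big(\frac K\alpha+Hv^*\Big).
\]
\end{theorem}

\begin{remark}
For fixed $\alpha$ we have $H=O(K)$, so the error is $O_{\pr}(\max\{1,v^*\}K/n)$. This is Theorem 2 of MPC. Condition \eqref{eq:minlen} is the condition of \citet{glcs}, which MPC say they adopt and which their proof invokes. Their display omits $l=0$ and allows $\gamma=0$. We regard this as a misprint; see also Remark~\ref{rem:4}.
\end{remark}

\subsection{Results for PQTF Estimator}

\begin{theorem}\label{thm:3}
There is a constant $C_2$ such that if $\lambda\ge C_2n^{1/(2r+1)}$ and $n\ge n_0$, then with probability at least $1-\alpha$,
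\[
\Delta_n^2(\hat\theta_\lambda^{(r)}-\theta^*)\le C\Big\{\frac{n^{-2r/(2r+1)}}{\alpha}+\frac{\lambda V^*}{n}\Big\}.
\]
\end{theorem}

\begin{remark}
When $V^*=O(1)$, the choice $\lambda=c(n\log n)^{1/(2r+1)}$ gives Theorem 3 of MPC. The choice $\lambda=C_2n^{1/(2r+1)}$ gives the minimax rate with no logarithm.
\end{remark}

In the last theorem $\bar\lambda=n^{r-1}\lambda$ denotes the coefficient of $\|\Dr\theta\|_1$ in the objective.

\begin{theorem}\label{thm:4}
Let $r\ge1$ be arbitrary, and suppose that \eqref{eq:minlen} holds and $n\ge n_0$. There are constants $C_3,c_3>0$ such that if $\bar\lambda\ge C_3(m_*^{r-1/2}+H)$, then with probability at least $1-\alpha$,
\begin{align}
\Delta_n^2(\hat\theta_\lambda^{(r)}-\theta^*)&\le\frac Cn\Big(\frac K\alpha+\bar\lambda v^*\Big),\label{eq:4a}\\
\Delta_n^2(\hat\theta_\lambda^{(r)}-\theta^*)&\le\frac Cn\Big(\frac K\alpha+Hv^*\Big)+\frac{C\bar\lambda^2}{m_*^{2r}}
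\qquad\text{if also }\bar\lambda\le c_3m_*^r.\label{eq:4b}
\end{align}
\end{theorem}

\begin{remark}\label{rem:4}
Theorem 4 of MPC assumes $r\le4$, $V^*=O(1)$ and $K\log n\log(s+1)=O(n)$. It asserts the rate $K\log n\log(s+1)/n$ for
\begin{equation}\label{eq:theirlambda}
\bar\lambda=c\max\Big\{\frac{(s+1)\log n\,\log(s+1)\log m_*}{v^*},\ m_*^{r-1/2}(\log n)^{1/2}\Big\},
\end{equation}
where $c$ is a large constant and $s\ge1$, so that the formula is defined. Their statement calls this number $\lambda$, but in their proof it multiplies $\|\Dr\theta\|_1$. Appendix~\ref{app:recover} deduces the assertion for every $r$.

The case $l=0$ of \eqref{eq:minlen} is needed here. For $r=1$ a PQTF solution has no jump at any $j<\lambda$, since shifting the first $j$ coordinates to close the jump would lower the objective. So under \eqref{eq:theirlambda} a single unit jump at $\lfloor n^{1/3}\rfloor$ is missed, which costs at least a constant times $n^{1/3}$ in $\Delta^2$.
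\end{remark}

\section{Proof Ideas}

\subsection{General Ideas}

For $\delta\in\R^n$ define
\[
\hat M(\delta)=\sum_{i=1}^n\{\rho_\tau(\epsilon_i-\delta_i)-\rho_\tau(\epsilon_i)\},
\]
and let $\hat M_I$ be the same sum over $i\in I$. Thus $\hat M(\delta)$ is the check loss of $\theta^*+\delta$ minus that of $\theta^*$. Put $\kappa=\fl\min\{1,L\}/8$.

\begin{proposition}\label{prop:main}
There is a constant $C_1$ with the following property. Fix a partition of $[n]$ into $k$ intervals $I$, each of length at least $C_1\log^2(ek/\alpha)$. Then with probability at least $1-\alpha$, for all $\delta\in\R^n$,
\[
\kappa\Delta^2(\delta)\le\hat M(\delta)+C_1\sum_I|I|^{r-1/2}\|\Dr\delta_I\|_1+\frac{C_1k}{\alpha}.
\]
\end{proposition}

To see why this holds, consider one interval of length $m$. Both the check loss and the first order variation of $\delta$ are integrals over the level sets of $\delta$. At level $x$, the loss sums the steps of a random walk with drift of order $x$ over the level set, and the variation counts the runs of that set. If each run is charged $h$, then the most that any set can gain is bounded by the overflow of a walk confined to $[0,h]$. The expected overflow integrates over the levels to $O(m/h^2)$, so we take $h=\sqrt m$. Levels above $L$ follow from level $L$ by monotonicity, which is why the tails play no role. The order $r$ enters only afterwards, through a deterministic inequality.

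\subsection{Theorems \ref{thm:1} and \ref{thm:3}}

We use intervals of nearly equal length, substitute the estimation error for $\delta$, and choose $k$.

\subsection{Theorems \ref{thm:2} and \ref{thm:4}}

Here the length of an interval is comparable to its distance from the knots, which gives $O(K)$ intervals. The weighted variation in Proposition~\ref{prop:main} is then bounded through the increase in the penalty. This is done at each dyadic scale by summing by parts against a moving average of the signs $\eta_l$.

\section{Discussion}

The proof relies on the fact that level sets in one dimension are unions of intervals. It therefore does not replace the bound of MPC for general convex sets, or its applications to multivariate denoising and the lasso (their Theorems 5--7).

The proof also needs no supremum norm bound on the error, and this matters for the dependence on $V$. Lemma 19 of MPC bounds the supremum norm of $\delta$, after projecting out polynomials of degree less than $r$, by a constant times $\TV(\delta)/n^{r-1}$. That bound fails for $r=2$: with $n$ even, $\delta_i=|i/n-1/2|$ has $\mathrm{TV}^{(2)}(\delta)=2$ but stays a fixed distance from all affine sequences. Theorems~\ref{thm:1} and~\ref{thm:2} show that the dependence on $V/n^{r-1}$ stated by MPC is nevertheless valid.

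\appendix

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

\subsection{Lemmas Required for Proof of Proposition \ref{prop:main}}

We use Hoeffding's lemma \citep{hoeff}: if $X$ takes values in a real interval of length one, then $Ee^{a(X-EX)}\le e^{a^2/8}$ for all $a\in\R$.

\begin{lemma}[One level]\label{lem:walk}
Let $X_1,\dots,X_m$ be independent, each with values in a real interval of length one and with mean $-\mu<0$. For $h>0$ put
\[
Q=\max_{A\subset[m]}\Big\{\sum_{i\in A}X_i-hN(A)\Big\}\ge0 .
\]
Then $\pr(Q>0)\le m^2e^{-8\mu h}$ and $EQ\le m\mu/(e^{8\mu h}-1)$.
\end{lemma}

\begin{proof}
With $a=8\mu$, Hoeffding's lemma gives $Ee^{aX_i}\le1$. If $Q>0$, then the sum of the $X_i$ over some interval exceeds $h$. For each of the at most $m^2$ intervals this has probability at most $e^{-ah}$, by Markov's inequality. This proves the first claim.

For the second, set $W_0=0$ and
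\[
U_i=W_{i-1}+X_i,\qquad W_i=\min\{h,\max\{U_i,0\}\},\qquad O_i=\max\{U_i-h,0\}.
\]
Then $X_i\le W_i-W_{i-1}+O_i$ and $0\le W_i\le h$. Summing over each run of $A$ shows that $Q\le\sum_iO_i$.

The function $\phi(w)=e^{aw}-aw-1$ is convex and nonnegative, with $\phi(0)=0$. Therefore
\[
\phi(W_i)+\phi'(h)O_i\le\phi(U_i).
\]
Since $X_i$ is independent of $W_{i-1}$, we also have $E\phi(U_i)\le E\phi(W_{i-1})+a\mu$. Taking expectations and summing over $i$ gives $\phi'(h)\sum_iEO_i\le ma\mu$. Finally, $\phi'(h)=a(e^{ah}-1)$.
\end{proof}

\begin{lemma}[All levels]\label{lem:levels}
Let $I\subset[n]$ be an interval of length $m$, relabelled as $[m]$. There is a random variable $R_I\ge0$ with $ER_I\le1/\fl$ such that, outside an event of probability at most $2m^2e^{-4\fl L\sqrt m}$,
\[
2\kappa\Delta^2(\delta)\le\hat M_I(\delta)+\sqrt m\,\big(|\delta_1|+\|D\delta\|_1\big)+R_I
\qquad\text{for all }\delta\in\R^m .
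\]
\end{lemma}

\begin{proof}
For $x>0$ let
\[
g_i^+(x)=1\{\epsilon_i\le x\}-\tau,\qquad g_i^-(x)=\tau-1\{\epsilon_i\le-x\},\qquad A_x^\pm=\{i:\pm\delta_i>x\}.
\]
The Lipschitz function $x\mapsto\rho_\tau(\epsilon_i\mp x)$ has derivative $g_i^\pm(x)$ almost everywhere. With $\delta_0=0$, a run of $A_x^\pm$ starts at $i$ exactly when $\pm\delta_{i-1}\le x<\pm\delta_i$. These two facts give
\begin{equation}\label{eq:layers}
\hat M_I(\delta)=\sum_\pm\int_0^\infty\sum_{i\in A_x^\pm}g_i^\pm(x)\,dx,
\qquad
\sum_\pm\int_0^\infty N(A_x^\pm)\,dx\le|\delta_1|+\|D\delta\|_1 .
\end{equation}

Put $\mu(x)=\fl\min\{x,L\}/2$. For $0<x\le L$, let $Q^\pm(x)$ be the variable of Lemma~\ref{lem:walk} with
\[
X_i=Eg_i^\pm(x)-g_i^\pm(x)-\mu(x),\qquad h=\sqrt m .
\]
Assumption A says that $Eg_i^\pm(x)\ge2\mu(x)$, so $g_i^\pm(x)\ge\mu(x)-X_i$. Hence, for every $A\subset[m]$,
\begin{equation}\label{eq:level}
\sum_{i\in A}g_i^\pm(x)\ge\mu(x)|A|-\sqrt m\,N(A)-Q^\pm(x).
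\end{equation}
By Lemma~\ref{lem:walk}, $Q^+(L)=Q^-(L)=0$ outside an event of the stated probability. In that case \eqref{eq:level} also holds for all $x>L$, with $0$ in place of $Q^\pm(x)$, because each $g_i^\pm$ is nondecreasing.

Now take $A=A_x^\pm$ in \eqref{eq:level}, integrate over $x$, and add the two signs. The first term on the right contributes
\[
\sum_i\int_0^{|\delta_i|}\mu(x)\,dx\ge\frac{\fl}{4}\sum_i|\delta_i|\min\{|\delta_i|,L\}\ge2\kappa\Delta^2(\delta).
\]
By \eqref{eq:layers}, the claimed inequality holds with $R_I=\sum_\pm\int_0^LQ^\pm(x)\,dx$. Lemma~\ref{lem:walk} and the substitution $u=4\fl\sqrt m\,x$ give
\[
ER_I\le\int_0^\infty\frac{m\fl x}{e^{4\fl\sqrt m\,x}-1}\,dx
=\frac1{16\fl}\int_0^\infty\frac{u\,du}{e^u-1}=\frac{\pi^2}{96\fl}.\qedhere
\]
\end{proof}

\begin{lemma}[From order one to order $r$]\label{lem:interp}
There is a constant $C_0$, depending only on $r$, such that for all $m>r$ and $\delta\in\R^m$,
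\[
|\delta_1|+\|D\delta\|_1\le C_0\big(m^{-1}\|\delta\|_1+m^{r-1}\|\Dr\delta\|_1\big).
\]
\end{lemma}

\begin{proof}
Write $\delta=p+u$ on $[m]$, where $p$ is the polynomial of degree less than $r$ that agrees with $\delta$ at $1,\dots,r$. For $0\le l<r$ the first entry of $D^{(l)}u$ is zero, so $\|D^{(l)}u\|_1\le m\|D^{(l+1)}u\|_1$. Since $\Dr u=\Dr\delta$,
\begin{equation}\label{eq:rem}
m^{-1}\|u\|_1\le\|Du\|_1\le m^{r-1}\|\Dr\delta\|_1 .
\end{equation}

Let $P$ be the maximum of $|p|$ on the real interval $[1,m]$. As $p$ has at most $r$ monotone pieces, $|p(1)|+\|Dp\|_1\le(2r+1)P$. Put $t=\lfloor m/r\rfloor\ge m/(2r)$. For each $j\in[t]$, Lagrange interpolation at $j,j+t,\dots,j+(r-1)t$ gives
\[
P\le(m/t)^{r-1}\sum_{l=0}^{r-1}|p(j+lt)| .
\]
Averaging over $j$ yields $P\le(2r)^r\|p\|_1/m\le(2r)^r(\|\delta\|_1+\|u\|_1)/m$. Together with \eqref{eq:rem}, this proves the lemma.
\end{proof}

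\subsection{Proof of Proposition \ref{prop:main}}

Considering $|x|\ge1$ and $|x|<1$ separately shows that, for $a>0$,
\begin{equation}\label{eq:absorb}
w|x|\le a\min\{|x|,x^2\}+\frac{w^2}{4a}\qquad\text{whenever }0\le w\le a .
\end{equation}
If $C_1$ is large enough, every length $m=|I|\ge C_1\log^2(ek/\alpha)$ satisfies
\[
m>r,\qquad C_0/\sqrt m\le\kappa,\qquad 2m^2e^{-4\fl L\sqrt m}\le Ce^{-2\fl L\sqrt m}\le\alpha/(2k).
\]
Insert Lemma~\ref{lem:interp} into Lemma~\ref{lem:levels}, and apply \eqref{eq:absorb} to each coordinate with $w=C_0/\sqrt m$ and $a=\kappa$. With probability at least $1-\alpha/2$ we obtain, for all $I$ in the partition and all $\delta$,
\[
\kappa\Delta^2(\delta_I)\le\hat M_I(\delta)+C_0|I|^{r-1/2}\|\Dr\delta_I\|_1+\frac{C_0^2}{4\kappa}+R_I .
\]
By Markov's inequality, $\sum_IR_I\le2k/(\fl\alpha)$ with probability at least $1-\alpha/2$. Summing over $I$ finishes the proof.\qed

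\section{Proof of Theorem \ref{thm:1} and Theorem \ref{thm:3}}\label{app:slow}

Let $b_n=C_1\log^2(en/\alpha)$, and choose $n_0$ so that $b_n\le n^{2r/(2r+1)}$ for $n\ge n_0$. Given a real number $k\in[1,n/b_n]$, cut $[n]$ into intervals of length $\lceil n/k\rceil$, attaching any remainder to the last one. There are at most $k$ intervals, with lengths between $b_n$ and $4n/k$. By Proposition~\ref{prop:main}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:uniform}
\kappa\Delta^2(\delta)\le\hat M(\delta)+C_2n^{1/2}k^{1/2-r}\,\TV(\delta)+C_1k/\alpha
\qquad\text{for all }\delta\in\R^n,
\end{equation}
where $C_2=4^rC_1$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
The error $\hat\delta=\hat\theta_V^{(r)}-\theta^*$ satisfies $\hat M(\hat\delta)\le0$ and $\TV(\hat\delta)\le2V$. So \eqref{eq:uniform} gives
\[
\kappa\Delta^2(\hat\delta)\le2C_2n^{1/2}k^{1/2-r}V+C_1k/\alpha .
\]
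Let $k$ be the point of $[1,n/b_n]$ nearest to $k_*=(nV^2)^{1/(2r+1)}$. Then $k\le1+k_*$. If $k\ge k_*$, we have $n^{1/2}k^{1/2-r}V\le k_*$. Otherwise $k=n/b_n$, and $n^{1/2}k^{1/2-r}V=b_n^{r-1/2}V/n^{r-1}$. Dividing by $\kappa n$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Take $k=n^{1/(2r+1)}$. The coefficient of $\TV(\delta)$ in \eqref{eq:uniform} is then $C_2n^{1/(2r+1)}\le\lambda$. For $\hat\delta=\hat\theta_\lambda^{(r)}-\theta^*$, optimality and the triangle inequality give $\hat M(\hat\delta)+\lambda\TV(\hat\delta)\le2\lambda V^*$. Hence $\kappa\Delta^2(\hat\delta)\le2\lambda V^*+C_1k/\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:2} and Theorem \ref{thm:4}}\label{app:fast}

\subsection{Intermediate Results}

Condition \eqref{eq:minlen} is assumed throughout this appendix. We write
\[
z=\Dr\delta,\qquad G(\delta)=\|\Dr(\theta^*+\delta)\|_1-v^*,\qquad d_i=\min\{\mathrm{dist}(i,S),\gamma m_*\},
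\]
where the distance to the empty set is infinite.

\begin{lemma}[One scale]\label{lem:cert}
For every integer $t\ge1$ with $rt<\gamma m_*$ and every $\delta\in\R^n$,
\[
\sum_{j\in[n-r]:\,d_j>rt}|z_j|\le G(\delta)+(2/t)^r\sum_{i\in[n]:\,d_i\le rt}|\delta_i| .
\]
\end{lemma}

\begin{proof}
Define $\sigma:\mathbb Z\to\{-1,0,1\}$ to equal $\eta_l$ on $[j_l-rt,j_l]$ for each $l\in[s]$, and to vanish elsewhere. This is consistent, since by \eqref{eq:minlen} knots of opposite sign are more than $rt$ apart. Let $B$ be the shift $(B\sigma)_i=\sigma_{i-1}$, and put
\[
q=t^{-r}(1+B+\dots+B^{t-1})^r\sigma,\qquad\text{so that}\qquad(1-B)^rq=t^{-r}(1-B^t)^r\sigma .
\]
Each $q_j$ is a weighted average of $\sigma$ over $[j-rt,j]$. Thus $|q|\le1$ and $q_{j_l}=\eta_l$ for $l\in[s]$. Also $|(1-B)^rq|\le(2/t)^r$. Both $q$ and $(1-B)^rq$ vanish at distance more than $rt$ from $S$. In particular, $q$ is supported in $[n-r]$, by the cases $l=0$ and $l=s$ of \eqref{eq:minlen}.

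A coordinate $j\in S$ contributes at least $q_jz_j$ to $G(\delta)$, by convexity of the absolute value. A coordinate $j\notin S$ contributes $|z_j|\ge q_jz_j$, and $q_j=0$ when $d_j>rt$. Summation by parts now gives
\[
G(\delta)-\sum_{j:\,d_j>rt}|z_j|\ \ge\ \sum_jq_jz_j
=(-1)^r\sum_{i=1}^n\{(1-B)^rq\}_i\,\delta_i
\ \ge\ -(2/t)^r\sum_{i:\,d_i\le rt}|\delta_i| .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:fast}
For $n\ge n_0$ there is a nonrandom $\Lambda$ with $0\le\Lambda\le C(m_*^{r-1/2}+H)$ such that, with probability at least $1-\alpha$,
\[
\frac\kappa2\Delta^2(\delta)\le\hat M(\delta)+\Lambda G(\delta)+C\Big(\frac K\alpha+Hv^*\Big)
\qquad\text{for all }\delta\in\R^n .
\]
\end{proposition}

\begin{proof}
Let $b=\lceil C_4\log^2(eK/\alpha)\rceil$, where the constant $C_4$ is fixed in Step 3. The constants in Steps 1 and 2 do not depend on $C_4$. Since $K\le n$, we have $b\le n$ for $n\ge n_0$. Put $\ell_i=b+d_i/4$. At most $2s$ points lie at any given distance from $S$, so
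\begin{equation}\label{eq:harmonic}
\sum_{i=1}^n\frac1{\ell_i}\le\frac{4n}{\gamma m_*}+2s\sum_{0\le d\le m_*}\frac4{1+d}\le CK .
\end{equation}

\textbf{Step 1: The partition.} Build the intervals from left to right. The interval starting at $a$ takes $\lceil\ell_a\rceil$ points, unless fewer than $\lceil\ell_a\rceil+b$ points remain, in which case it takes them all. Then $b\le|I|\le2\ell_a$. Since $|\ell_i-\ell_a|\le|i-a|/4$, we have $\ell_a/2\le\ell_i\le3\ell_a/2$ on $I$. It follows that $|I|\le4\ell_i$ for $i\in I$. It also follows that every interval but the last contributes at least $2/3$ to the sum in \eqref{eq:harmonic}. So the number of intervals is $k\le CK$.

\textbf{Step 2: Summing over scales.} Let $\mathcal T$ be the set of $t\in\{b,2b,4b,\dots\}$ with $rt<\gamma m_*$. We claim that
\begin{equation}\label{eq:scales}
\ell_j^{r-1/2}\le C\Big(b^{r-1/2}+\sum_{t\in\mathcal T:\,rt<d_j}t^{r-1/2}\Big),
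\qquad
\sum_{t\in\mathcal T:\,rt\ge d_i}t^{-1/2}\le C\ell_i^{-1/2}.
\end{equation}
The first bound is clear if $d_j\le rb$. Otherwise the largest $t$ in its sum satisfies $t\ge\max\{b,d_j/(2r)\}$, which suffices. The second sum is geometric, and each $t$ in it is at least $\max\{b,d_i/r\}$.

Apply Step 1, then \eqref{eq:scales}, Lemma~\ref{lem:cert} and the triangle inequality $\|z\|_1\le G(\delta)+2v^*$. For a constant $C_5$ this gives
\begin{align*}
C_1\sum_I|I|^{r-1/2}\|\Dr\delta_I\|_1
&\le4^rC_1\sum_j\ell_j^{r-1/2}|z_j|\\
&\le C_5\Big(b^{r-1/2}\|z\|_1+\sum_{t\in\mathcal T}t^{r-1/2}\sum_{j:\,d_j>rt}|z_j|\Big)\\
&\le\Lambda G(\delta)+2C_5b^{r-1/2}v^*+C_6\sum_i\ell_i^{-1/2}|\delta_i|,
\end{align*}
where $\Lambda=C_5\big(b^{r-1/2}+\sum_{t\in\mathcal T}t^{r-1/2}\big)\le C(b^{r-1/2}+m_*^{r-1/2})$.

\textbf{Step 3: Conclusion.} Fix $C_4$ so large that $b\ge C_1\log^2(ek/\alpha)$ and $C_6b^{-1/2}\le\kappa/2$. Then Proposition~\ref{prop:main} applies to our partition, and $b^{r-1/2}\le CH$. By \eqref{eq:absorb} and \eqref{eq:harmonic},
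\[
C_6\sum_i\ell_i^{-1/2}|\delta_i|\le\frac\kappa2\Delta^2(\delta)+CK .
\]
Substituting this and Step 2 into Proposition~\ref{prop:main} proves the claim.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:2} and Theorem \ref{thm:4}}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The error $\hat\delta=\hat\theta^{(r)}_{V^*}-\theta^*$ satisfies $\hat M(\hat\delta)\le0$ and $G(\hat\delta)\le0$. Apply Proposition~\ref{prop:fast}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Choose $C_3\ge1$ so that the hypothesis implies $\bar\lambda\ge\Lambda$. The error $\hat\delta=\hat\theta_\lambda^{(r)}-\theta^*$ satisfies $\hat M(\hat\delta)+\bar\lambda G(\hat\delta)\le0$. Proposition~\ref{prop:fast} therefore gives
\begin{equation}\label{eq:pen}
\frac\kappa2\Delta^2(\hat\delta)\le\bar\lambda\max\{-G(\hat\delta),0\}+C\Big(\frac K\alpha+Hv^*\Big).
\end{equation}
Since $-G\le v^*$ and $H\le\bar\lambda$, this proves \eqref{eq:4a}.

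Now suppose that $\bar\lambda\le c_3m_*^r$. Then $m_*\ge(C_3/c_3)^2\ge2r/\gamma$ if $c_3$ is small enough. So $t=\lceil\gamma m_*/(2r)\rceil$ satisfies $rt<\gamma m_*$, and Lemma~\ref{lem:cert} gives
\[
-\bar\lambda G(\hat\delta)\le w\|\hat\delta\|_1,\qquad w=\bar\lambda\{4r/(\gamma m_*)\}^r .
\]
For small $c_3$ we also have $w\le\kappa/4$. By \eqref{eq:absorb}, $w\|\hat\delta\|_1\le(\kappa/4)\Delta^2(\hat\delta)+nw^2/\kappa$. Inserting this into \eqref{eq:pen} proves \eqref{eq:4b}.
\end{proof}

\subsection{The Tuning Parameter in Remark \ref{rem:4}}\label{app:recover}

Assume the conditions listed in Remark~\ref{rem:4}, but with $r$ arbitrary, and fix $\alpha$. The numbers $\log(em_*)$ and $\log(s+1)$ are at least $\log2$ and sum to $\log(en)$. Their product is thus at least a constant times $\log n$. Hence the condition $K\log n\log(s+1)=O(n)$ implies $\log^2n=O(m_*)$, and so $H=O(m_*^{r-1/2})$. For large $c$, the value \eqref{eq:theirlambda} therefore meets the lower bound required in Theorem~\ref{thm:4}.

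If the first entry in \eqref{eq:theirlambda} is the larger, then $\bar\lambda v^*\le cK\log n\log(s+1)$, and \eqref{eq:4a} gives the asserted rate. Otherwise $\bar\lambda^2/m_*^{2r}=c^2\log n/m_*=O(1/\log n)$, so \eqref{eq:4b} applies for large $n$. As $Hv^*=O(K)$, it bounds the error by a constant times $\{K+(s+1)\log n\}/n$. This is again $O\{K\log n\log(s+1)/n\}$.

\end{document}
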